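\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\w}{\omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{On the Complexity of Binary Samples in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample is \emph{wide} for a binary function if the function is constant on the open ball of radius $\gamma$ around each of its points. For functions on an interval, Ratsaby bounded the number $\Gamma$ of wide/non-wide dichotomies of the $\ell$-element samples of $m$ points by a polynomial in $m$. We show that polynomial growth fails in every dimension $d\ge2$ and every norm, even for uniformly random points, and we find the true order. Let the domain be a convex body that contains a ball of radius $4\gamma$ and has $K$ times the volume of a $\gamma$-ball. For $m\ge K$ random points and $\ell\le m/2$, with high probability $\ln\Gamma$ equals $K\,G(m/K)$ up to factors depending only on $d$, where $G$ is determined by the smallest intersections of two unit balls. We characterize the functions $G$ that occur up to such factors. They range from $n^{(d-1)/(d+1)}$ to $n^{(d-1)/d}$. For polygonal norms on a square $[0,B]^2$ we also find the leading coefficient, up to an additive error independent of $B/\gamma$. For the $1$-norm, as $m\to\infty$ and $\ell/m\to\theta<1$, every limit point of $(2m)^{-1/2}\ln\E\Gamma$ lies between $(1-\theta)B/\gamma-1$ and $(1-\theta)B/\gamma$.
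\end{abstract}

\section{Overview}

The sample width of a binary function plays the role that the margin plays for a real-valued one, and \citet{AR} used it to bound the generalization error. \citet{R} studied the complexity of the wide samples themselves. For functions on $[0,B]$ he applied the Sauer--Shelah lemma to bound the number $\Gamma$ of ways in which samples with $m$ points in total can be split into wide and non-wide ones. In logarithmic form,\footnote{The bound is stated there as $2\sum_{i\le2\lfloor B/(2\gamma)\rfloor}\binom{m-\ell}{i}$. That form needs correction for small $m$: with $m=3$, $\ell=2$ and $B/\gamma$ large there are five dichotomies. The estimate (\ref{one}) is unaffected, and we use it only for comparison.}
\begin{equation}\label{one}
\ln\Gamma\le\bigl(B/\gamma+O(1)\bigr)\ln m .
\end{equation}
Width makes sense in any normed space, and we ask how much of (\ref{one}) survives in dimension $d\ge2$. For worst-case points nothing does. For random points the logarithm must be replaced by a function which lies between two powers of $m$ and depends on the norm. We determine this function for every norm (Theorem~\ref{th1}) and construct norms with every possible behavior (Theorem~\ref{th2}). For polygonal norms in the plane we find the counterpart of the coefficient $B/\gamma$, including its dependence on the sample size (Theorem~\ref{th3}).

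The wide points of a function form the complement of a union of equal balls. In the Euclidean norm such sets are called $r$-convex and are studied in set estimation \citep{CFP,APR}. The closest earlier results known to us are the entropy estimates for convex sets \citep{D74,Br}, for generalizations of them \citep{Co}, and for lower layers \citep{D99}. Traces of convex sets and lower layers on random points go back to \citet{St}. Our exponents for the Euclidean and the maximum norm are those of these two classical families, and we do not claim them as new. For lower envelopes of translates of a function, \citet{HSM} give entropy bounds in terms of its Lipschitz, H\"older or semiconcave regularity. Such regularity does not determine the answer here. A cube and a circular cylinder in $\R^3$ both have merely Lipschitz boundaries, yet as unit balls they give the exponents $2/3$ and $3/5$.

Our proofs use the regions of \citet{Ma} and adapt the cap covering method of \citet{ELR} and \citet{BL} to unions of balls. Switching disjoint caps on and off to obtain a lower bound is the idea of \citet{D74}. In the plane we measure curves by the functional $\int\sqrt{|dx\,dy|}$, familiar from the study of increasing subsequences \citep{DZ}.

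\section{Introduction}

Let $d\ge2$ and let $\|\cdot\|$ be a norm on $\R^d$ with closed unit ball $C$. Fix $\gamma>0$. \emph{Throughout, the domain $X$ is a convex body containing a ball of radius $4\gamma$.} We put
\[
K=\vol X/\vol(\gamma C),
\]
which corresponds to $B/(2\gamma)$ on the line. Let $\mH$ consist of all functions $h:X\to\{-1,+1\}$. Following \citet{R}, define
\[
\w_h(x)=h(x)\sup\{a\ge0:\ h(z)=h(x)\text{ for all }z\in X\text{ with }\|z-x\|\le a\}
\]
and $\w_S(h)=\min_{x\in S}|\w_h(x)|$. The \emph{hyperset} of $h$ consists of the $\ell$-element samples $S\subset X$ with $\w_S(h)\ge\gamma$, and the \emph{hyperclass} $\mH'_\gamma$ is the family of all hypersets.

For a set $P\subset X$ of $m\ge\ell\ge1$ points, let $\Gamma_\ell(P)$ be the number of dichotomies that $\mH'_\gamma$ induces on the collection of all $\ell$-subsets of $P$. No other collection of samples with union $P$ has more dichotomies, so Ratsaby's growth function is
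\[
\Gamma_{\mH'_\gamma}(m)=\max_{|P|=m}\Gamma_\ell(P).
\]
By a \emph{random} $P$ we mean $m$ independent uniform points of $X$.

The norm enters through the symmetric convex sets
\[
M(u)=(C+u)\cap(C-u)=\{z:\ u+z\in C,\ u-z\in C\}
\]
and the function
\[
v(t)=\min_{\|u\|=1-t}\frac{\vol M(u)}{\vol C},\qquad 0\le t\le1 .
\]
We shall see that $v$ is an increasing bijection of $[0,1]$. The \emph{profile} of the norm is
\[
G(n)=n\,v^{-1}(1/n),\qquad n\in[1,\infty).
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $d$. In particular they do not depend on the norm.

\section{Main results}

\begin{theorem}\label{th1}
Let $P$ be random, $m\ge K$ and $1\le\ell\le m/2$. There is $c=c(d)>0$ such that, for every norm, with probability at least $1-3e^{-cKG(m/K)}$,
\[
\ln\Gamma_\ell(P)\asymp K\,G(m/K).
\]
The same estimate holds for $\ln\E\Gamma_\ell(P)$.
\end{theorem}

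\begin{remark}\label{worst}
The construction in the proof also gives $\Gamma_{\mH'_\gamma}(m)=1+\sum_{i=\ell}^m\binom mi$ for every norm and all $m\ge\ell$. Thus width imposes no restriction on worst-case points.
\end{remark}

Put $\alpha=(d-1)/(d+1)$ and $\beta=(d-1)/d$. Call a function $g$ on $[1,\infty)$ \emph{admissible} if $g(1)=1$, $g(n)/n^\alpha$ is non-decreasing and $g(n)/n^\beta$ is non-increasing.

\begin{theorem}\label{th2}
For every norm there is an admissible $g$ with $G\asymp g$. Conversely, for every admissible $g$ there is a norm with $G\asymp g$.
\end{theorem}

\begin{remark}
In the setting of Theorem~\ref{th1} it follows that
\[
K^{2/(d+1)}m^{(d-1)/(d+1)}\lesssim\ln\Gamma_\ell(P)\lesssim K^{1/d}m^{(d-1)/d}.
\]
For $1\le p\le2$ and $g(n)=n^{(d-1)/(d-1+p)}$, the norm constructed in the proof is the $p$-norm. So the Euclidean norm has the fewest dichotomies and the $1$-norm the most, in order of magnitude of $\ln\Gamma_\ell$. Also, $v$ is multiplicative under Cartesian products of unit balls. Hence the cube has $v(t)=t^d$, and the cylinder in $\R^3$ has $v(t)\asymp t^{5/2}$ and $G(n)\asymp n^{3/5}$.
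\end{remark}

Suppose now that $d=2$ and $C$ is a polygon. The two sides at a vertex $e$ lie on lines $\xi_e=1$ and $\xi'_e=1$, where $\xi_e,\xi'_e$ are linear functionals. Put
\[
\Delta_e=|\det(\xi_e,\xi'_e)|,\qquad\Delta=\max_e\Delta_e .
\]
Thus $\Delta=2$ for the $1$-norm and $\Delta=1$ for the maximum norm. \citet{LP} proved that if $I_n$ is the number of increasing subsequences of a uniformly random permutation of $n$ elements, then $n^{-1/2}\ln I_n$ converges in probability to a constant $a_*\in[2\ln2,2]$.

\begin{theorem}\label{th3}
Fix a polygonal norm, $X=[0,B]^2$ and $\gamma$. Let $P$ be random, let $m\to\infty$ and $\ell/m\to\theta\in[0,1)$. Then
\[
(1-\theta)\frac B\gamma-c_0-o(1)\ \le\ \frac{\ln\E\Gamma_\ell(P)}{\sqrt{\Delta m}}\ \le\ (1-\theta)\frac B\gamma+o(1),
\]
where $c_0$ depends only on the norm, and $c_0=1$ for the $1$-norm. With probability tending to $1$, the same bounds hold with $(2/a_*)\ln\Gamma_\ell(P)$ in place of $\ln\E\Gamma_\ell(P)$.
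\end{theorem}

We do not determine the leading coefficient for other norms or for $d\ge3$.

The proofs need some more notation. For $Z\subset\R^d$ let $f_Z(x)=\inf_{z\in Z}\|x-z\|$, with $f_\emptyset=\infty$. If $Z\subset X$ is the compact set of discontinuities of $h$, then $|\w_h|=f_Z$ on $X$. Indeed, $h$ takes both signs near each point of $Z$, and each segment joining points of opposite signs meets $Z$. Every finite $Z\subset X$ arises in this way: let $h=-1$ exactly on $Z$. Let $\mW(P)$ be the family of \emph{wide sets} $\{p\in P:|\w_h(p)|\ge\gamma\}$, $h\in\mH$. It contains $\emptyset$ and $P$. A set with at least $\ell$ elements is determined by its $\ell$-subsets, and so
\begin{equation}\label{count}
\Gamma_\ell(P)=1+|\{Y\in\mW(P):|Y|\ge\ell\}|\le|\mW(P)|.
\end{equation}

\subsection*{Proof of Theorem \ref{th1}}

Normalize volume so that $\vol C=1$. Convexity of $C$ gives
\begin{equation}\label{conc}
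M(\lambda u+(1-\lambda)u')\supset\lambda M(u)+(1-\lambda)M(u'),\qquad0\le\lambda\le1 .
\end{equation}
By the Brunn--Minkowski inequality, $v^{1/d}$ is a minimum of concave functions and hence concave. It is continuous, vanishes at $0$, and equals $1$ only at $t=1$. Therefore $v$ is an increasing bijection of $[0,1]$ and
\begin{equation}\label{doubling}
v(\eta t)\ge\eta^dv(t),\qquad0\le\eta\le1 .
\end{equation}
The first part of the next claim is the classical comparison between caps and Macbeath regions.

\begin{claim}\label{cap}
Let $0<t\le1$. There is a linear functional $\xi$ with $\max_C\xi=1$ such that the cap $D=\{x\in C:\xi(x)\ge1-t\}$ satisfies $\vol D\ge v(t)/2$ and $\vol(D-D)\lesssim v(t)$. Moreover,
\begin{equation}\label{decay}
v(\eta t)\lesssim\eta^{(d+1)/2}v(t),\qquad0<\eta\le1 .
\end{equation}
\end{claim}

\begin{proof}
Let $u$ attain $v(t)$ and let $g$ be the centroid of the polar body $(C-u)^\circ$. The centroid divides every chord in a ratio of at most $d:1$, so $g+(g-q)/d\in(C-u)^\circ$ for all $q\in(C-u)^\circ$. If $z\in C-u$ and $g(z)\ge0$, it follows that $q(-z/d)\le1$ for all such $q$. Thus $\pm z/d\in C-u$, that is, $z\in dM(u)$. Let $\xi$ be the positive multiple of $g$ with $\max_C\xi=1$, or any functional so normalized if $g=0$. Since $\xi(u)\le1-t$, we get $D\subset u+dM(u)$ and $D-D\subset2dM(u)$. Next choose $e\in C$ with $\xi(e)=1$. Half of $(1-t)e+M((1-t)e)$ lies in $D$, so $\vol D\ge v(t)/2$.

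For (\ref{decay}) we may assume $\eta\le1/4$. John's theorem, applied to $D-D$, gives a Euclidean norm $|\cdot|_2$ in which $D$ has diameter at most $1$ and whose unit ball has volume $\lesssim v(t)$. Let $p$ maximize
\[
F(x)=|x-e|_2^2+4(\xi(x)-1)/t
\]
over $D$. From $F(p)\ge F(e)=0$ we get $\xi(p)\ge1-t/4$. As $p$ is an extreme point of $D$ outside its base, $\|p\|=1$. Put $u'=(1-\eta t)p$. Then $\xi(u')\ge1-t/2$, and $|p-u'|_2\le2\eta$ because $(1-t/2)p\in D$.

If $z\in M(u')$ then $|\xi(z)|\le t/2$, so $u'\pm z\in D$ and
\[
|z|_2^2=\tfrac12\bigl(F(u'+z)+F(u'-z)\bigr)-F(u')\le F(p)-F(u')\le8\eta .
\]
A functional $\xi'$ supporting $C$ at $p$ also gives $|\xi'(z)|\le\xi'(p-u')$. So $M(u')$ lies in a Euclidean ball of radius $\sqrt{8\eta}$ and in a slab of Euclidean half-width $2\eta$. This proves (\ref{decay}).
\end{proof}

We shall use (\ref{decay}) in the form
\begin{equation}\label{geom}
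\frac{t'}{v(t')}\lesssim\Bigl(\frac t{t'}\Bigr)^{(d-1)/2}\frac t{v(t)},\qquad0<t\le t'\le1 .
\end{equation}
Define $\tau$ by $v(\tau)=K/m$. Then $KG(m/K)=m\tau=K\tau/v(\tau)\gtrsim1$.

\medskip\noindent\emph{The lower bound.}
Scale and translate so that $\gamma=1$ and $4C\subset X$. Then $\vol X=K\ge4^d$. Given $t\in(0,1]$, take $D,\xi,e$ as above and put $H=\ker\xi$ and $J=(D-D)\cap H$. Let $V$ be a maximal subset of $C\cap H$ in which no two distinct points differ by an element of $J$.

Normalize the volume $\vol_H$ on $H$ so that $\vol$ is the integral of $\vol_H$ over the levels of $\xi$. The central section of $C$ is the largest, so $\vol_H(C\cap H)\ge1/2$. The set $D-D$ contains the double cone over $J$ with apexes $\pm te$, so $\vol_HJ\lesssim v(t)/t$. Since $V+J$ covers $C\cap H$, we obtain $|V|\gtrsim t/v(t)$. For distinct $y,y'\in V$,
\[
(y+D)\cap(y'+C)=(y+D)\cap(y'+D)=\emptyset .
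\]

By comparing volumes, we can choose $\lceil K/8^d\rceil$ points $o_i\in X/2$ at mutual distances greater than $4$. The balls $o_i+2C$ are disjoint and lie in $X$. Their total volume is at most $K/4^d+2^d<K/3$. Let $Z^*=\bigcup_i(o_i+V)$ and $n=|Z^*|\gtrsim Kt/v(t)$. For $Z\subset Z^*$, $y\in Z^*$ and $p\in y+\operatorname{int}D$, we have
\begin{equation}\label{switch}
f_Z(p)<1\quad\text{if and only if}\quad y\in Z .
\end{equation}
By (\ref{geom}), $n\to\infty$ as $t\to0$. Taking one point in each of $m$ caps and using (\ref{count}) proves Remark~\ref{worst}.

Now let $t=\tau$ and let $P$ be random. The $n$ open caps are disjoint and each has probability at least $1/(2m)$. So the probability that at most $n/100$ of them meet $P$ is at most
\[
\sum_{i\le n/100}\binom ni e^{-0.99n/2}\le(100e)^{n/100}e^{-0.495n}\le e^{-0.4n}.
\]
By Hoeffding's inequality, except with probability $e^{-m/18}$ at least $m/2$ points of $P$ lie outside the balls $o_i+2C$. These points are wide for every $Z\subset Z^*$. Outside the two exceptional events, (\ref{count}) and (\ref{switch}) give $\Gamma_\ell(P)\ge2^{n/100}$, where $n\gtrsim m\tau$. As $\Gamma_\ell(P)\ge2$ always, we also get $\ln\E\Gamma_\ell(P)\gtrsim m\tau$.

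\medskip\noindent\emph{The upper bound.}
We approximate the functions $f_Z$ uniformly away from $Z$. The first step rests on an inequality of \citet{Kn}, which holds in any norm.

\begin{claim}\label{shell}
If $Z\subset X$ is non-empty and $0\le r<R\le4\gamma$, then
$\vol\{r\le f_Z\le R\}\lesssim(1-r/R)\vol X$.
\end{claim}

\begin{proof}
Suppose first that $Z$ is finite and ordered. Assign each point of $\R^d$ to the first of its nearest points in $Z$. By the triangle inequality each cell is star-shaped about its point of $Z$. Contracting each cell about that point gives $\vol\{f_Z<r\}\ge(r/R)^d\vol\{f_Z<R\}$. Monotone limits extend this to all $Z$ and allow $\{f_Z\le R\}$ on the right. The latter set lies in a translate of $2X$, and $1-(r/R)^d\le d(1-r/R)$.
\end{proof}

Let $Z$ be compact and $f_Z(x)<2$. Choose $y\in Z$ maximizing the volume of $(x+C)\cap(y+C)$. With $s_x=(x+y)/2$, $u_x=(x-y)/2$ and $M_x=M(u_x)$, this intersection is $s_x+M_x$. Define the \emph{core} of $x$ as
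\[
Q_x=s_x+\eps_0M_x,\qquad\eps_0=1/(1+4^{d+1}).
\]
Choosing $y$ by volume, and not by distance, is what makes the next claim true in every norm.

\begin{claim}\label{core}
If $Q_x$ meets $Q_{x'}$, then $Q_{x'}\subset x+C$.
\end{claim}

\begin{proof}
Write $s_x-s_{x'}=\eps_0(a+a')$ with $a\in M_x$ and $a'\in M_{x'}$. The point $y'\in Z$ chosen for $x'$ satisfies
\[
(x-y')/2=\tfrac12(u_x+\eps_0a)+\tfrac12(u_{x'}+\eps_0a').
\]
Since $\eps_0\le1/2$ we have $M(u_x+\eps_0a)\supset\frac12M_x$, and likewise for $x'$. By (\ref{conc}), $M((x-y')/2)\supset\frac14(M_x+M_{x'})$. The choice of $y$ now gives
\[
\vol(M_x+M_{x'})\le4^d\vol M_x .
\]
If some $z\in M_{x'}$ were outside $2\cdot4^dM_x$, the translates $M_x+jz/4^d$, $0\le j\le4^d$, would be disjoint subsets of $M_x+M_{x'}$, which is impossible. Hence $M_{x'}\subset2\cdot4^dM_x$, and
\[
Q_{x'}\subset s_x+\eps_0M_x+2\eps_0M_{x'}\subset s_x+M_x\subset x+C.\qedhere
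\]
\end{proof}

Let $N(r,t)$ be the least number of classes into which the non-empty compact subsets of $X$ can be divided so that any $Z,Z'$ in one class satisfy
\[
|\max(f_Z,r)-\max(f_{Z'},r)|\le rt\quad\text{on }\R^d .
\]

\begin{claim}\label{entropy}
For $0<r\le\gamma$ and $0<t\le1$ we have $\ln N(r,t)\lesssim r^{-d}\vol X\cdot t/v(t)$.
\end{claim}

\begin{proof}
Put $L=2^{10}$. If $t>1/L$, cut $X$ into $\lesssim r^{-d}\vol X$ cells of diameter at most $r/L$, and classify $Z$ by the cells that it meets. This proves the claim in that range. For $t\le1/L$ we show that
\begin{equation}\label{rec}
\ln N(r,t)\le\ln N(r/4,Lt)+\Lambda,\qquad\text{where }\Lambda\lesssim r^{-d}\vol X\cdot t/v(t).
\end{equation}
The claim follows by iterating until the second argument exceeds $1/L$. Indeed, by (\ref{geom}) the bound for the $j$th term is $\lesssim(4^dL^{-(d-1)/2})^j\le2^{-j}$ times the initial one.

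To prove (\ref{rec}), rescale so that $r=2$. Fix one of the $N(1/2,Lt)$ classes and a member $Z_0$ of it. On the set $\{f_{Z_0}\le1+Lt/2\}$ define
\[
\sigma=(1+Lt-f_{Z_0})/2\in[t,1].
\]
Let $\Pi$ be a Poisson process on this set with intensity $c_1/v(\sigma)$, where $c_1=c_1(d)$ is chosen below. By Claim~\ref{shell}, $\vol\{\sigma\le b\}\lesssim b\vol X$. Summing over the ranges $2^jt\le\sigma<2^{j+1}t$ and using (\ref{geom}), we see that the total mass $\Lambda$ of the intensity is $\lesssim\vol X\cdot t/v(t)$.

Let $Z$ belong to the class, and consider the cores, defined from $Z$, of the points $x$ with $f_Z(x)\le2-t$. Write $f_Z(x)=2-2\delta$, so that $t/2\le\delta\le1$ and $\vol Q_x\ge\eps_0^dv(\delta)$. On $Q_x$ we have $1-2\delta\le f_Z\le1$, and therefore
\[
1-2\delta-Lt/2\le\max(f_{Z_0},1/2)\le1+Lt/2 .
\]
It follows that $\sigma$ is defined on $Q_x$ and that $\sigma\lesssim\delta$ there. (If $f_{Z_0}<1/2$ at a point of $Q_x$, the left inequality gives $\delta\gtrsim1$.) By (\ref{doubling}) we can fix $c_1$ so that every such core has mass at least $1$.

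Take a maximal family of pairwise disjoint cores among these. It is finite. Let $E_Z$ be the event that $\Pi$ has exactly one point in each member of the family and no other points. Its probability is $e^{-\Lambda}$ times the product of the masses, hence at least $e^{-\Lambda}$. On $E_Z$, maximality and Claim~\ref{core} give
\[
\{f_Z\le2-t\}\subset\Pi+C\subset\{f_Z\le2\}.
\]
The distance to $\{f_Z\le a\}$ is $\max(f_Z,a)-a$, so on $E_Z$
\[
\max(f_Z,2)\le2+f_{\Pi+C}\le\max(f_Z,2)+t .
\]
Thus $E_Z$ and $E_{Z'}$ are disjoint whenever $\max(f_Z,2)$ and $\max(f_{Z'},2)$ are more than $t$ apart in the supremum norm. A family in our class that is pairwise so separated has at most $e^\Lambda$ members. A maximal such family divides the class into at most $e^\Lambda$ parts of diameter at most $2t$, which proves (\ref{rec}).
\end{proof}

Return to $\gamma=1$ and take the $N=N(1/4,\tau)$ classes, with representatives $Z_i$. By Claim~\ref{entropy}, $\ln N\lesssim m\tau$. All members of the $i$th class have the same wide points outside the shell $\{|f_{Z_i}-1|\le\tau/4\}$. If $n_i$ points of $P$ lie in this shell, then $|\mW(P)|\le1+\sum_i2^{n_i}$. By Claim~\ref{shell} the shell has probability $q_i\lesssim\tau$, and $\E4^{n_i}=(1+3q_i)^m$. Hence
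\begin{equation}\label{second}
\ln\E|\mW(P)|^2\le2\ln(N+1)+3m\max_iq_i\lesssim m\tau .
\end{equation}
Together with (\ref{count}) and Markov's inequality, this completes the proof of Theorem~\ref{th1}.\qed

\subsection*{Proof of Theorem \ref{th2}}

With $t=v^{-1}(1/n)$ we have $G(n)/n^\beta=t/v(t)^{1/d}$ and $G(n)/n^\alpha=t/v(t)^{2/(d+1)}$. By (\ref{doubling}) the first ratio is non-increasing in $n$. By (\ref{decay}), $G(k)/k^\alpha\lesssim G(n)/n^\alpha$ for $k\le n$. So
\[
g(n)=n^\alpha\max_{1\le k\le n}G(k)/k^\alpha
\]
satisfies $g\asymp G$, $g(1)=1$, and $g(n)/n^\alpha$ is non-decreasing. Also $g(n)/n^\beta$ is non-increasing, because $G(k)/k^\alpha\le(k/n)^{\beta-\alpha}G(n)/n^\alpha$ for $k\ge n$.

Conversely, an admissible $g$ is an increasing bijection of $[1,\infty)$. Define $\psi$ on $(0,1]$ by
\[
s=g(n)^{-1/(d-1)},\qquad\psi(s)=g(n)^{d/(d-1)}/n,
\]
and put $\psi=1$ on $[1,\infty)$. Admissibility says that $\psi$ is non-decreasing and $\psi(s)/s$ is non-increasing. In particular $\psi$ is subadditive. The function $\Phi(x)=\int_0^{|x|}\psi$ is convex, and $s\psi(s)/2\le\Phi(s)\le s\psi(s)$. With $\Phi'(0)=0$ we have $|\Phi'(a)-\Phi'(b)|\le2\psi(|a-b|)$ for $a\ne b$, whence
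\begin{equation}\label{smooth}
\Phi(x+z)\le\Phi(x)+\Phi'(x)z+2\Phi(z).
\end{equation}
Take the Orlicz ball $C=\{x:\sum_i\Phi(x_i)\le\Phi(1)\}$. It lies between the unit balls of the $1$-norm and the maximum norm, so its Lebesgue volume is $\asymp1$. Fix $n$, let $s$ be as above, and put $t=s\psi(s)=g(n)/n$. Then $t\le s$ and $ts^{d-1}=1/n$.

If $u=(1-t,0,\dots,0)$ and $z\in M(u)$, then $|z_1|\le t$. For $i\ge2$ we have $\Phi(z_i)\le\Phi(1)-\Phi(1-t)\le t\le\Phi(2s)$, so $|z_i|\le2s$. Thus $v(t)\lesssim ts^{d-1}$.

Now let $u$ be any vector of norm $1-t$. Then $\sum_i\Phi(u_i)\le(1-t)\Phi(1)\le\Phi(1)-t/2$. On the cube $\max_i|z_i|\le s/(8d)$ we have $2\sum_i\Phi(z_i)\le t/4$, and the linear form $\lambda(z)=\sum_i\Phi'(u_i)z_i$ satisfies $|\lambda|\le s/8$. Parallel sections of the cube do not increase in volume away from its center, so $|\lambda|\le t/8$ on at least a fraction $t/s$ of it. By (\ref{smooth}) this part lies in $M(u)$.

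Hence $v(t)\asymp1/n$. By (\ref{decay}), $v^{-1}(1/n)\asymp t$, that is, $G(n)\asymp g(n)$.\qed

\subsection*{Proof of Theorem \ref{th3}}

Scale so that $\gamma=1$, and let $\vol$ be ordinary area. For a vertex $e$ we use the coordinates $s=(\xi_e+\xi'_e)/2$ and $w=(\xi_e-\xi'_e)/2$. In them $e=(1,0)$ and the area element is $2\,ds\,dw/\Delta_e$. There is $r_0>0$ such that, for every vertex,
\begin{equation}\label{local}
\|x\|\ge\max(\xi_e(x),\xi'_e(x))=s(x)+|w(x)|,\quad\text{with equality if }\|x-e\|\le2r_0 .
\end{equation}
An \emph{$e$-box} is an open parallelogram with sides on level lines of $\xi_e$ and $\xi'_e$. We order it by putting $x\preceq x'$ if $\xi_e(x)\le\xi_e(x')$ and $\xi'_e(x)\le\xi'_e(x')$.

Let $R_1,\dots,R_n$ be fixed boxes and $q_j=\vol R_j/B^2$. Let $\mathcal A$ count the tuples of pairwise disjoint antichains $T_j\subset P\cap R_j$. Now $k$ uniform points of a box form an antichain with probability $1/k!$. So the expected number of tuples with $|T_j|=k_j$ is at most
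\begin{equation}\label{tuples}
\frac{m!}{(m-\sum_jk_j)!}\prod_j\frac{q_j^{k_j}}{(k_j!)^2},
\end{equation}
with equality if the boxes lie in $X$. Summing gives
\begin{equation}\label{anti}
\ln\E\mathcal A\le2\sum_j\sqrt{mq_j}.
\end{equation}
Antichains of uniform points in a box correspond to decreasing subsequences of a random permutation. By the Lifschitz--Pittel theorem, with probability tending to $1$,
\begin{equation}\label{quenched}
\ln\mathcal A\le(a_*+o(1))\sum_j\sqrt{mq_j},
\end{equation}
with asymptotic equality if the boxes are disjoint and lie in $X$. (For boxes not contained in $X$, extend $P$ to a uniform sample of a larger square with asymptotically the same density.)

\medskip\noindent\emph{The lower bound.}
Choose $e$ with $\Delta_e=\Delta$ and a small $\delta>0$. Translate $X$ so that $X\cap\{s\le0\}$ has area $(\theta+\delta)B^2$. Tile the half-plane $s\ge0$ by the bricks
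\[
[\,j(1+2\delta),(j+1)(1+2\delta)\,]\times[\,(2i-1)\delta,(2i+1)\delta\,],\qquad j\ge0,\ i\in\mathbb Z,
\]
in $(s,w)$-coordinates, and keep the $n$ bricks that lie in $X$. Each has area $4\delta(1+2\delta)/\Delta$. The uncovered part of $X\cap\{s\ge0\}$ lies within one brick diameter of the boundary of $X$. Therefore
\begin{equation}\label{bricks}
4n\delta/\Delta\ge(1-\theta)B^2-c_0B-O(\delta),
\end{equation}
where $c_0$ is four times the Euclidean length of $e$. For the $1$-norm the bricks are axis-parallel. We then lose at most one column and two rows, so $c_0=1$ will do.

Each brick contains the two boxes
\[
U=\{|s-j(1+2\delta)-\delta|+|w-2i\delta|<\delta\}\quad\text{and}\quad U+e .
\]
Put $(R,R^*)=(U,U+e)$ for even $j$, and $(R,R^*)=(U+e,U)$ for odd $j$. Every point of $R^*$ is at distance more than $1$ from the half-plane $s\le0$ and from the boxes $R$ of the other columns, because the $s$-coordinates differ by more than $1$. If $p,q$ lie in different boxes $R$ of one column, then $|s(q-p)|<|w(q-p)|$, so $\|q\pm e-p\|>1$ by (\ref{local}). Thus discontinuities placed in $R^*$ affect neither the half-plane nor the box $R$ of any other brick.

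Choose an antichain $T\subset P\cap R$ in each brick. Let $Z$ consist of the points $p+(-1)^j(1-\kappa)e$, for $p$ in these antichains, where $j$ is the column of $p$. For small enough $\kappa>0$ these points lie in the corresponding boxes $R^*$. Also, by (\ref{local}), the non-wide points of $P\cap R$ are then exactly those $\succeq$ some point of $T$ if $j$ is even, and those $\preceq$ some point of $T$ if $j$ is odd. So distinct tuples of antichains give distinct wide sets. By (\ref{count}), $\Gamma_\ell(P)\ge\mathcal A$ whenever $\ell$ points of $P$ lie in $\{s\le0\}$. This event has probability tending to $1$, even after the positions of any given $O(\sqrt m)$ of the points are fixed.

Each box has $q=4\delta^2/(\Delta B^2)$. Taking all $k_j=\lfloor\sqrt{mq}\rfloor$ in (\ref{tuples}) and using Stirling's formula and (\ref{bricks}), we get
\[
\ln\E\Gamma_\ell(P)\ge(2n-o(1))\sqrt{mq}\ge\bigl((1-\theta)B-c_0-O(\delta)-o(1)\bigr)\sqrt{\Delta m}.
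\]
The equality case of (\ref{quenched}) gives the corresponding bound in probability. Now let $\delta\to0$.

\medskip\noindent\emph{The upper bound.}
The next claim shows that no arrangement uses area more efficiently than these parallel columns.

\begin{claim}\label{cover}
Let $Y,Z\subset X$ be non-empty compact sets at distance at least $1$, and let $\eps>0$. For each vertex $e$, the set $Y\cap(Z-e)$ can be covered by finitely many $e$-boxes of diameter at most $r_0$ in such a way that, summing over all vertices and boxes,
\[
2\sum_R\sqrt{\vol R}\le\sqrt\Delta\,\vol(X\setminus Y)+\eps .
\]
\end{claim}

\begin{proof}
Partition each $Y\cap(Z-e)$ into finitely many Borel pieces of diameter at most $r_0$. For $x,x'$ in one piece, $\|e\pm(x-x')\|\ge1$, and (\ref{local}) gives $|s(x-x')|\le|w(x-x')|$. So the piece is the graph $s=\phi(w)$, over a bounded Borel set $I$, of a $1$-Lipschitz function $\phi:\R\to\R$. Let $I'$ be the set of $w\in I$ at which $\phi'$ exists and $|\phi'|<1$.

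Over an interval $J$, the graph of $\phi$ lies in a closed, possibly degenerate, box of area $\Delta_e^{-1}\int_J(1+\phi')\int_J(1-\phi')$. Subdivide $J$ dyadically. By Lebesgue's differentiation theorem, the sum of the square roots of these areas tends to $\Delta_e^{-1/2}\int_J\sqrt{1-\phi'^2}$. Apply this to the components of an open set that contains $I$ and has nearly the same measure, and enlarge the boxes slightly to make them open. We obtain a countable cover of the piece by small boxes in which $2\sum\sqrt{\vol R}$ exceeds $2\Delta_e^{-1/2}\operatorname{length}(I')$ by as little as we please. By compactness, finitely many of the boxes suffice for each $Y\cap(Z-e)$.

Associate with the piece the set
\[
\Sigma=\{(\phi(w)+a,w):\ w\in I',\ 0<a<1\}.
\]
Then $2\Delta_e^{-1/2}\operatorname{length}(I')=\sqrt{\Delta_e}\vol\Sigma$. It remains to show that the sets $\Sigma$ lie in $X\setminus Y$ and overlap only in null sets.

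For $x\in Y\cap(Z-e)$ and $0<a<1$, we have $x+ae\in X$ by convexity, and $f_Y(x+ae)=a$ because $f_Y(x+e)\ge1$. So $\Sigma\subset X\setminus Y$. A point $q=x+ae$ determines $x=q-f_Y(q)e$, so different pieces for the same vertex give disjoint sets. Finally, the Lipschitz functions $f_Y$ and $s-\phi(w)$ agree on $\Sigma$, and hence so do their differentials almost everywhere on $\Sigma$. As $|\phi'|<1$ on $I'$, the differential of $f_Y$ lies there in the open segment between $\xi_e$ and $\xi'_e$. These segments are the open sides of the polar polygon, so they are disjoint for distinct vertices.
\end{proof}

Fix $\eps>0$. For each pair $(Y,Z)$ as in Claim~\ref{cover}, fix such a cover. By compactness there is $r\in(0,r_0]$ such that
\begin{itemize}
\item[(i)] if $f_Y(p)\le r$, $f_Z(y)\le r$ and $\|y-p-e\|\le r$, then $p$ lies in an $e$-box of the cover;
\item[(ii)] $\vol(Y+rC)\le\vol Y+\eps B^2$.
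\end{itemize}
The pairs of non-empty compact subsets of $X$ form a compact space in the Hausdorff metric, and the distance between the two sets is a continuous function on it. So there are finitely many pairs $(Y_i,Z_i)$ whose open $r_i$-neighborhoods cover all pairs at distance at least $1$. For some $\eta>0$ they also cover all pairs at distance at least $1-\eta$. We may take $\eta\le\frac12\min(1,\min_ir_i)$. None of these choices depends on $m$ or $P$.

For $S\subset X$ write $S^\perp=\{y\in X:f_S(y)\ge1\}$. A wide set has the form $Y=P\cap Z^\perp$. Then $Z\subset Y^\perp$, and hence $Y=P\cap Y^{\perp\perp}$. Given a wide set $Y$ with $|Y|\ge\ell$, choose an $\eta$-net $T_0\subset Y$ of size $O(1)$, and then a minimal $T\subset Y\setminus T_0$ with $(T_0\cup T)^\perp=Y^\perp$. The set $T_0\cup T$ determines $Y$. Only $m^{O(1)}$ sets $Y$ have $T=\emptyset$, so assume $T\neq\emptyset$. By minimality each $p\in T$ has a witness $y_p\in X$ with
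\begin{equation}\label{witness}
\|y_p-p\|<1\le\|y_p-p'\|\qquad\text{for all }p'\in(T_0\cup T)\setminus\{p\}.
\end{equation}
The witnesses are at distance at least $1-\eta$ from $Y$. So the pair $(Y,\{y_p:p\in T\})$ lies in the $r_i$-neighborhood of some $(Y_i,Z_i)$.

If $\|y_p-p-e\|\le r_i$ for a vertex $e$, use (i) to assign $p$ to an $e$-box of the $i$th cover that contains it. The points assigned to one box form an antichain. Indeed, $p\preceq p'$ would give $\|y_p-p'\|\le\|y_p-p\|$ by (\ref{local}), contrary to (\ref{witness}).

For an unassigned $p$, the vector $y_p-p$ lies in the compact set
\[
\{x:\ 1-\eta\le\|x\|\le1,\ \|x-e\|\ge r_i\text{ for all vertices }e\},
\]
which misses the rays through the vertices. Hence the norm is linear within some fixed distance $\rho>0$ of $y_p-p$. If two unassigned points had $\|p-p'\|+\|y_p-y_{p'}\|<\rho$, then
\[
\|y_p-p'\|+\|y_{p'}-p\|=\|y_p-p\|+\|y_{p'}-p'\|<2,
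\]
again contrary to (\ref{witness}). So only $O(1)$ points are unassigned. Thus $Y$ is determined by $i$, by $O(1)$ points of $P$, and by one of the $\mathcal A_i$ tuples of disjoint antichains in the boxes of the $i$th cover.

By (ii) and Hoeffding's inequality, outside an event of probability $e^{-\Omega(m)}$, every set $Y_i+r_iC$ contains at most $m(\vol Y_i/B^2+2\eps)$ points of $P$. Since $Y\subset Y_i+r_iC$ and $|Y|\ge\ell$, for large $m$ only indices with $\vol Y_i\ge(\theta-3\eps)B^2$ can then occur, and
\[
\Gamma_\ell(P)\le m^{O(1)}\Bigl(1+\sum\nolimits_i\mathcal A_i\Bigr),
\]
the sum being over those indices. For each of them, (\ref{anti}) and Claim~\ref{cover} give
\[
\ln\E\mathcal A_i\le(1-\theta+3\eps)B\sqrt{\Delta m}+\eps\sqrt m/B .
\]
By (\ref{quenched}), with probability tending to $1$ the same bound holds for $(2/a_*)\ln\mathcal A_i$, up to $o(\sqrt m)$. Finally, $m\tau\le\sqrt{Km}$ by (\ref{doubling}). So (\ref{second}) and the Cauchy--Schwarz inequality show that the exceptional event contributes $o(1)$ to $\E\Gamma_\ell(P)$. Letting $\eps\to0$ completes the proof.\qed

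\end{document}
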